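# SHARP ERROR EXPONENTS FOR ADAPTIVE IDENTIFICATION OF CORRELATED COMPONENTS IN SPIKED GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the identification of the $s$ correlated components of a $p$-dimensional spiked Gaussian vector with signal strength $\sigma$. The observer adaptively chooses which components to read, subject to a hard limit on the total number read. We determine the optimal error exponent in three regimes. If $s\ge2$ and $(1+\sigma^2)^{2s/p}\le 1+\sigma^2/(20p)$, we find it exactly, in closed form. For any fixed $s$ and $\sigma$, we find its leading term as $p\to\infty$, which is an explicit constant divided by $p$. For any fixed $p$ and $s$, we find its leading term as $\sigma\to\infty$ and attain it with a low complexity procedure. This last term is $\min\{s/p,1/2\}\log\sigma$ when $2\le s\le p-2$. The results sharpen the bounds of Geng, Xu and Lai, and show that the rate stated for their sequential diagonal method cannot hold when $p>2s+2$.

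***Index Terms***— adaptive sampling; error exponent; fixed budget; Hellinger transform; spiked Gaussian model

## 1. INTRODUCTION

When each measured component has a cost, an observer who wants to learn a correlation structure must decide which components to read together. Geng, Xu and Lai posed this problem for the spiked Gaussian model, first for non-adaptive sampling [2] and then for adaptive sampling [1]. For $\sigma\to\infty$, [1] places the optimal error exponent $E$ between $\frac{1}{s+2}\log\sigma$ and $\log\sigma$. The lower bound is its main theorem, and it concerns a method that reads one component at a time.

This paper gives matching upper and lower bounds in three regimes.

1. *Exact exponent* (Theorem 4.5). If $s\ge2$ and $(1+\sigma^2)^{2s/p}\le1+\sigma^2/(20p)$, then
$$E=\frac{s}{2p}\log(1+\sigma^2)+\frac12\log\Big(1-\frac sp\cdot\frac{\sigma^2}{1+\sigma^2}\Big).$$
The condition holds for all large $\sigma$ whenever $2\le s<p/2$.

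2. *High dimension* (Theorem 4.6). For every fixed $s\ge1$ and $\sigma>0$, $pE$ converges to an explicit constant as $p\to\infty$. The constant is the smaller of two rates, one for finding the first correlated component and one for finding the last.

3. *Strong signal* (Theorem 4.3). For fixed $1\le s\le p-1$ and $\sigma\to\infty$, $E=\kappa\log\sigma+O(\log\log\sigma)$, where
$$\kappa=\begin{cases}1/(p-1),& s=1,\\ \min\{s/p,\,1/2\},&2\le s\le p-2,\\ 1,&s=p-1.\end{cases}\tag{1}$$

These results also correct [1]. We prove that a strategy reading one component at a time has exponent at most $\frac{1+o(1)}{p-s}\log\sigma$. Hence Theorem 4.3 of [1] is false, under the budget constraint stated there, when $p>2s+2$. If $s\ge2$ and $p>s(s+2)$, no strategy of any kind attains its rate. In the unrefuted range $p\le2s+2$ with $s\ge2$, our coefficient $\kappa$ exceeds $1/(s+2)$ by a factor of more than $s/2$. The gain comes from the correlation. Once one correlated component is known, it can serve as an *anchor* against which the others are compared.

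Our problem is an instance of fixed-budget controlled sensing. Nitinawarat, Atia and Veeravalli [3] gave general bounds for that problem and showed that adaptivity can raise the exponent. Komiyama, Tsuchiya and Honda [4] gave a variational description of the minimax exponent. For finite alphabets, Vijayan [5] expressed it as the value of a differential game and proposed an approachability strategy. The Hamiltonian of that game is built from the Hellinger transforms that we use below. These works do not evaluate the exponent for the present model. Our Lemmas 4.1 and 4.4 are general tools in their spirit, based on change of measure and on exponential weights [6]. Our contribution is to show that they give matching explicit values here.

Castro, Lugosi and Savalle [7] used the same sensing protocol to detect the presence of correlation. We borrow their device of comparing with pure noise and averaging over supports. Differences of simultaneously observed components were used by Liu and Bubeck [8] to find the most correlated arms. They were also used by Yang and Xing [9] to locate mean shifts in correlated noise at fixed confidence.

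Section 2 states the model, and Section 3 collects Gaussian calculations. Section 4 contains the bounds, the strategies and their proofs. Section 5 gives numerical examples, and Section 6 concludes.

*Notations:* $[p]=\{1,\dots,p\}$, $[\mathbf x]_i$ is the $i$th component of $\mathbf x$, and $\mathbf 1_S$ is the indicator vector of $S$. $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural, and $\theta=\sigma^2>0$ throughout.

## 2. MODEL

The signal in time slot $t$ is
$$\mathbf x_t=\sigma g_t\mathbf 1_S+\mathbf z_t,$$
where all $g_t\sim\mathcal N(0,1)$ and $\mathbf z_t\sim\mathcal N(\mathbf 0,\mathbf I_p)$ are independent. The support $S\subset[p]$ has known size $s$, with $1\le s\le p-1$, and $\sigma$ is known. Each of the $M=\binom ps$ supports has a fixed positive prior probability.

In slot $t$ the observer selects a nonempty set $A_t\subset[p]$, using past observations and possibly randomization, and reads the components of $\mathbf x_t$ in $A_t$. The constraint
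$$\sum_t|A_t|\le N$$
must hold on every sample path. This is equivalent to the equality constraint of [1], since leftover samples can be taken and ignored. The observer finally outputs a support $\delta$.

Let $P_e^*(N)$ be the smallest achievable error probability. We study
$$E=\lim_{N\to\infty}-\frac1N\log P_e^*(N).$$
We do not assume that the limit exists: every bound on $E$ is proved for both the lower and the upper limit. The prior changes $P_e^*$ only by a bounded factor, so we work with $\sum_SP_S(\delta\ne S)$. Constants in $O(\sqrt N)$ terms may depend on $p,s,\sigma$ and the prior.

For any $T\subset[p]$, of any size, let $P_T^A=\mathcal N(\mathbf 0,\mathbf C_T^A)$ be the law of the components in $A$ when the support is $T$, and let $f_T^A$ be its density. Thus $P_\emptyset$ is pure noise. With $m=|A\cap T|$,
$$\det\mathbf C_T^A=1+m\theta,\qquad(\mathbf C_T^A)^{-1}=\mathbf I-\frac{\theta}{1+m\theta}\mathbf 1_{A\cap T}\mathbf 1_{A\cap T}^{\top}.\tag{2}$$

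## 3. BACKGROUND ON GAUSSIAN DIVERGENCES

Define the increasing function $\varphi(y)=\frac12\big[\log(1+y)-\frac y{1+y}\big]$ for $y\ge0$, and set
$$F(\lambda)=\frac12\Big[\lambda\log(1+\theta)+\log\Big(1-\frac{\lambda\theta}{1+\theta}\Big)\Big],\qquad d_k=\varphi\Big(\frac{\theta}{1+k\theta}\Big)+\frac{k\theta^2}{2(1+(k+1)\theta)}.$$
The function $F$ is strictly concave on $[0,1]$, with $F(0)=F(1)=0$.

**Lemma 3.1.** *1) For $v>0$ and $m=|A\cap S|$,*
$$D(\mathcal N(\mathbf 0,v\mathbf I)\|P_S^A)=\frac{|A|}2(v-1-\log v)+\psi_v(m),\qquad\psi_v(m)=\frac12\Big[\log(1+m\theta)-\frac{vm\theta}{1+m\theta}\Big].$$
*In particular, $D(P_\emptyset^A\|P_S^A)=\varphi(m\theta)$. If $\psi_v(1)\ge\frac12\log2$, then $\psi_v(m)\le m\psi_v(1)$ for every integer $m\ge0$.*

*2) If $|A\cap T|=k$ and $A\cap S$ consists of $A\cap T$ and one more index, then $D(P_T^A\|P_S^A)=d_k$. Moreover, $d_k$ is nondecreasing in $k$, and $(s-k)d_k\ge d_{s-1}$ for $1\le k\le s-1$.*

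*Proof:* The formula in 1) follows from (2). We have $\psi_v(0)=0$, and for $m\ge1$,
$$\psi_v(m)\le\psi_v(1)+\tfrac12\log m\le\psi_v(1)+\tfrac{m-1}2\log2 .$$

For 2), condition on the $k$ common components, which have the same law under both measures. Under $P_T$ the extra component is $\mathcal N(0,1)$. Under $P_S$ it has conditional variance $1+y$, where $y=\theta/(1+k\theta)$, and its conditional mean has second moment $\theta-y$. The divergence is therefore $\varphi(y)+\frac{\theta-y}{2(1+y)}=d_k$.

Monotonicity follows from data processing. Both terms of $d_k/k$ decrease in $k\ge1$, so $d_{s-1}\le\frac{s-1}kd_k\le(s-k)d_k$. ∎

For a probability vector $\mu$ on the supports, write $\lambda_i=\mu\{S:i\in S\}$, so that $\sum_i\lambda_i=s$. Define the negative logarithm of the Hellinger transform,
$$H_A(\mu)=-\log\int\prod_S(f_S^A)^{\mu_S}.$$
By Hölder's inequality, $H_A$ is nonnegative and concave. Put $\mathbf\Lambda=\sum_S\mu_S(\mathbf C_S^A)^{-1}$. The integrand equals $e^{-H_A(\mu)}$ times the density of $\mathcal N(\mathbf 0,\mathbf\Lambda^{-1})$. Hence, for any $T$,
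$$H_A(\mu)=\frac12\Big[\sum_S\mu_S\log\det\mathbf C_S^A+\log\det\mathbf\Lambda\Big]=\sum_S\mu_SD(P_T^A\|P_S^A)-D\big(P_T^A\|\mathcal N(\mathbf 0,\mathbf\Lambda^{-1})\big).\tag{3}$$

**Lemma 3.2.** *We have $H_{\{i\}}(\mu)=F(\lambda_i)$. If $\lambda_i=1$ and $j\neq i$, then*
$$H_{\{i,j\}}(\mu)\ge\frac12\log\Big(1+\frac{\lambda_j(1-\lambda_j)\theta^2}{1+2\theta}\Big).$$

*Proof:* The first claim is immediate from (3). For the second, put $\alpha=\lambda_j$. Only two covariance matrices occur: $\mathbf C_1=\mathrm{diag}(1+\theta,1)$ with weight $1-\alpha$, and $\mathbf C_2=\mathbf I+\theta\mathbf 1\mathbf 1^\top$ with weight $\alpha$. Since $\mathbf\Lambda=\mathbf C_1^{-1}(\alpha\mathbf C_1+(1-\alpha)\mathbf C_2)\mathbf C_2^{-1}$, equation (3) gives
$$H_{\{i,j\}}(\mu)=\frac12\log\frac{1+(2-\alpha)\theta+\alpha(1-\alpha)\theta^2}{(1+\theta)^\alpha(1+2\theta)^{1-\alpha}}.$$
By the AM–GM inequality, the denominator is at most $1+(2-\alpha)\theta$, which is at most $1+2\theta$. The claim follows. ∎

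Finally, define
$$\Gamma_p=p\max_{1\le b\le p}\frac{\mathbb E\,\varphi(\theta|A\cap S|)}{b},\qquad\Gamma=s\max_{0\le q\le1}\mathbb E\,\frac{\varphi((1+X)\theta)}{1+X},\quad X\sim\mathrm{Bin}(s-1,q).$$
In $\Gamma_p$, we have $|A|=b$, and either $A$ or $S$ is uniformly random. For fixed $s$ and $\theta$,
$$\Gamma_p=\Gamma+O(1/p).\tag{4}$$
To see this, write $m=|A\cap S|$ and fix $i\in A$. Then $\mathbb E\,\varphi(m\theta)=\frac{bs}p\,\mathbb E[\varphi(m\theta)/m\mid i\in S]$. Given $i\in S$, the variable $m-1$ is hypergeometric. Its law is within total variation $s^2/(p-1)$ of $\mathrm{Bin}(s-1,\frac{b-1}{p-1})$. The expectation defining $\Gamma$ is a polynomial in $q$, hence Lipschitz, and (4) follows.

## 4. ADAPTIVE SAMPLING STRATEGIES

### 4.1. Performance Bounds

Attach a nondegenerate Gaussian law $Q^A$ to each set $A$. Call $\sum_tD(Q^{A_t}\|P_S^{A_t})$ the *cost* of $S$ along the action sequence $(A_t)$.

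**Lemma 4.1.** *Suppose that, along every action sequence a strategy can produce, at least two supports have cost at most $Nu$. Then its error probability is at least $\exp\{-Nu-O(\sqrt N)\}$.*

*Proof:* Let $Q$ be the law of the whole experiment when each action $A$ is answered by a fresh draw from $Q^A$. Under $Q$, the difference between $\log(dQ/dP_S)$ and the cost of $S$ is a sum of at most $N$ martingale differences with bounded conditional variances.

By Chebyshev's inequality and a union bound, there is a constant $K$ such that, with $Q$-probability at least $1/2$, this difference is at most $K\sqrt N$ for all $S$. On every path, one of the two low-cost supports differs from $\delta$. Therefore
$$\sum_SP_S(\delta\ne S)=\mathbb E_Q\sum_{S\ne\delta}\frac{dP_S}{dQ}\ge\frac12e^{-Nu-K\sqrt N}.\qquad∎$$

**Theorem 4.2.** *For all $1\le s\le p-1$ and $\theta>0$:*

*1) $E\le\min\big\{\frac{d_{s-1}}{p-s},\ \frac M{M-1}\cdot\frac{\Gamma_p}p\big\}$.*

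*2) $E\le\kappa\,\varphi(s\theta)$.*

*3) If $2\le s\le p/2$ and $\theta\ge14$, then $P_e^*(N)\ge\exp\{-NF(s/p)-O(\sqrt N)\}$.*

*4) Strategies that read one component per slot have exponent at most $\varphi(\theta)/(p-s)$. Strategies with a predetermined action sequence have exponent at most $2\varphi(s\theta)/p$.*

*Proof:* Let $n_i$ be the number of times that component $i$ is read. We use two counting facts.

(a) The second smallest of $r$ nonnegative numbers is at most their sum divided by $r-1$.

(b) If $2\le s\le p-2$, at least two supports satisfy $\sum_{i\in S}n_i\le sN/p$.

To prove (b), order the counts so that $n_1\le\dots\le n_p$. The count vector is then a nonnegative combination of the indicators of the sets $\{k+1,\dots,p\}$. The support $\{1,\dots,s-1,s+1\}$ contains a fraction $\frac{s-k}{p-k}$ of such a set if $k<s$, a fraction $\frac1{p-s}$ if $k=s$, and none of it if $k>s$. Each fraction is at most $s/p$, because $s(p-s)\ge p$. So this support satisfies the bound, and hence so does $\{1,\dots,s\}$.

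Each part now follows from Lemma 4.1 with a suitable choice of $Q^A$.

1) Fix $T$ with $|T|=s-1$ and take $Q^A=P_T^A$. By Lemma 3.1, the cost of $T\cup\{j\}$ is at most $d_{s-1}n_j$. Apply (a) to the $p-s+1$ indices $j\notin T$ to get the first bound. For the second, take $Q^A=P_\emptyset^A$. The average cost over all supports is at most $N\Gamma_p/p$, and (a) applies again.

2) For $s=1$, use part 1). For the other cases, first take $Q^A=P_\emptyset^A$. The cost of $S$ is then at most $\varphi(s\theta)\sum_{i\in S}n_i$. This gives $E\le\varphi(s\theta)$ always, and by (b) it gives $E\le\frac sp\varphi(s\theta)$ when $2\le s\le p-2$.

It remains to prove $E\le\frac12\varphi(s\theta)$ for $s\le p-2$. Fix $T$ with $|T|=s-1$. Take $Q^A=P_T^A$ if $|A|=1$, and $Q^A=P_\emptyset^A$ otherwise. Suppose that $N'$ samples are spent on single components. By (a), two indices $j\notin T$ are each read alone at most $N'/2$ times. There are at most $(N-N')/2$ other slots. For both indices, the cost of $T\cup\{j\}$ is at most
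$$\tfrac12N'\varphi(\theta)+\tfrac12(N-N')\varphi(s\theta)\le\tfrac12N\varphi(s\theta).$$

3) Take $Q^A=\mathcal N(\mathbf 0,v\mathbf I)$ with $v=\big(1-\frac sp\cdot\frac\theta{1+\theta}\big)^{-1}\le2$. Then $2\psi_v(1)\ge\log15-2>\log2$. By Lemma 3.1 and (b), two supports have cost at most
$$N\Big[\frac{v-1-\log v}2+\frac sp\psi_v(1)\Big]=NF(s/p).$$

4) For the first claim, repeat the first argument of part 1). With single components, the cost of $T\cup\{j\}$ is $d_0n_j=\varphi(\theta)n_j$.

For the second claim, let $i,j$ be the two least read components, so that $n_i+n_j\le2N/p$. Choose $T$ of size $s-1$ that avoids them. Take $Q^A=P_T^A$ if $A$ misses $\{i,j\}$, and $Q^A=P_\emptyset^A$ otherwise. Both $T\cup\{i\}$ and $T\cup\{j\}$ then cost at most $(n_i+n_j)\varphi(s\theta)$. ∎

Since $\varphi(\theta)=\log\sigma+O(1)$ as $\sigma\to\infty$, part 4) gives the correction to [1] stated in Section 1.

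### 4.2. A Low Complexity Adaptive Algorithm

Set $h=2N\log(2+2\theta)$. A *counter* is a running sum of squares, and it *fires* when it exceeds $h$. For $2\le s\le p-2$, the *anchor procedure* has two stages.

* **Search.** Read the components $1,\dots,p$ singly in cyclic order. Counter $i$ accumulates $[\mathbf x_t]_i^2$. The first component whose counter fires becomes the anchor $a$ and is declared to be in $S$.
* **Comparison.** For each $j\ne a$ in turn, read $\{a,j\}$ repeatedly. Two fresh counters accumulate $[\mathbf x_t]_j^2$ and $([\mathbf x_t]_j-[\mathbf x_t]_a)^2/2$. Move on as soon as one of them fires. Declare $j\in S$ if the first fires, and $j\notin S$ otherwise.

If the budget runs out, or the declared set has the wrong size, the output is arbitrary.

The two extreme values of $s$ need no anchor. If $s=1$ and $p\ge3$, run the search on $1,\dots,p-1$ only. Output the first component that fires, or $p$ if none does. If $s=p-1$, read component 1 until its counter fires, then component 2, and so on up to $p-1$. Output all components except the first one that has not fired.

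In every case the procedure uses $O(1)$ operations per sample.

**Theorem 4.3.** *For all $1\le s\le p-1$ and $\theta>0$, this procedure has error exponent at least*
$$\frac\kappa2\log\frac{\kappa\theta}{60\,p\log(2+2\theta)}.\tag{5}$$
*Consequently, $E=\kappa\log\sigma+O(\log\log\sigma)$ for fixed $p,s$ as $\sigma\to\infty$.*

*Proof:* Fix the true support $S$. Call a counter *quiet* if it sums squares of $\mathcal N(0,1)$ variables. Call it *loud* if it sums squares of centered Gaussian variables of variance at least $1+\theta/2$.

A counter for a single component $i$ is loud if $i\in S$ and quiet otherwise. If $a\in S$, each comparison has one quiet counter and one loud counter, and the loud one corresponds to the correct declaration. So an error requires either that a quiet counter fires before any wrong declaration has been made, or that the budget runs out with no wrong declaration.

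There are at most $2p$ quiet counters to consider. Each fires with probability at most
$$P(\chi^2_N>h)\le2^{N/2}e^{-h/4}=(1+\theta)^{-N/2}.\tag{6}$$

Now suppose that an error occurs although no quiet counter fires. We claim that the loud counters have received at least $n=\lceil\kappa N\rceil-p$ increments.

* If $2\le s\le p-2$ and the search used $N'$ samples, they have received at least $s\lfloor N'/p\rfloor+(N-N'-1)/2\ge\kappa N-p$.
* If $s=1$, the true component is not $p$, and it was read at least $\lfloor N/(p-1)\rfloor$ times.
* If $s=p-1$, all $N$ samples came from $S$.

List the loud increments in time order as $\xi_1^2,\xi_2^2,\dots$. If the procedure ends or makes a wrong declaration, continue the list with independent $\xi_l\sim\mathcal N(0,1+\theta)$. Given the past, each $\xi_l$ is centered Gaussian with variance at least $1+\theta/2$.

There are at most $2p$ loud counters, and each is at most $h$ before its last increment. Thus, on the event under consideration,
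$$\sum_{l\le n}\min\{\xi_l^2,h\}\le4ph.$$
Put $\beta=\kappa N/(4ph)=\kappa/(8p\log(2+2\theta))$. Then
$$\mathbb E\big[e^{-\beta\min\{\xi_l^2,h\}}\,\big|\,\text{past}\big]\le(\beta\theta)^{-1/2}+e^{-\kappa N/(4p)}.$$
By Markov's inequality, the event has probability at most
$$e^{\kappa N}\big[(\beta\theta)^{-1/2}+e^{-\kappa N/(4p)}\big]^n.$$
The exponent of this bound is $\frac\kappa2\log(\beta\theta/e^2)$, which is at least (5) because $8e^2<60$. The exponent of (6) is also at least (5). The last statement of the theorem follows from Theorem 4.2, part 2). ∎

### 4.3. The Exact Exponent

To remove the loss in (5), we choose actions using the likelihoods. Define
$$\mathcal W=\{\mu:\max_S\mu_S\le\tfrac12\},\qquad R=\min_{\mu\in\mathcal W}\ \max_{A\ne\emptyset}\frac{H_A(\mu)}{|A|}.$$

Let $\eta=N^{-1/2}$, and let $L_S$ be the likelihood ratio of the data so far under $P_S$ against $P_\emptyset$. In each slot, give every unordered pair $e=\{S,S'\}$ of distinct supports a probability
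$$\nu_e\propto(L_SL_{S'})^{\eta/2},$$
and set $\mu_S=\frac12\sum_{e\ni S}\nu_e$. Then $\mu\in\mathcal W$. Read a set $A$ that maximizes $H_A(\mu)/|A|$. Stop when fewer than $p$ samples remain, and output the maximum likelihood support.

**Lemma 4.4.** *This strategy has error probability at most $\exp\{-NR+O(\sqrt N)\}$.*

*Proof:* Consider the potential
$$\Phi=\Big(\sum_{\{S,S'\}}(L_SL_{S'})^{\eta/2}\Big)^{1/\eta}.$$
It is at least the second largest of the $L_S$. Hence
$$\sum_SP_S(\delta\ne S)=\mathbb E_\emptyset\sum_{S\ne\delta}L_S\le M\,\mathbb E_\emptyset\Phi_{\rm final}.\tag{7}$$

Let $\ell_S=f_S^A/f_\emptyset^A$, evaluated at the next observation, and put $\zeta_e=\frac12\log(\ell_S\ell_{S'})$. That observation multiplies $\Phi$ by
$$Y=\Big(\sum_e\nu_ee^{\eta\zeta_e}\Big)^{1/\eta}.$$
Compare $Y$ with $Y_0=\exp\sum_e\nu_e\zeta_e=\prod_S\ell_S^{\mu_S}$, whose conditional mean under $P_\emptyset$ is $e^{-H_A(\mu)}$.

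Put $W=\max_S\log\ell_S-\min_S\log\ell_S$. Jensen's inequality and Hoeffding's lemma, applied to the distribution $\nu$, give $0\le\log(Y/Y_0)\le\eta W^2/8$. Also $Y\le\sum_S\ell_S$. Therefore
$$Y-Y_0\le Y\log\frac Y{Y_0}\le\frac\eta8W^2\sum_S\ell_S.$$
The $P_\emptyset$-mean of $W^2\sum_S\ell_S$ is $\sum_S\mathbb E_SW^2$. This is finite, since $W$ grows at most quadratically in the observation, and it does not depend on $\nu$. As $H_A$ is bounded on the simplex, there is a constant $K$ with
$$\mathbb E_\emptyset[Y\mid\text{past}]\le e^{-H_A(\mu)+K\eta}\le e^{-R|A|+K\eta}.$$

So $\Phi_t\exp\{R\sum_{l\le t}|A_l|-K\eta t\}$ is a supermartingale under $P_\emptyset$. The strategy stops within $N$ slots, having spent more than $N-p$ samples. Optional stopping gives
$$\mathbb E_\emptyset\Phi_{\rm final}\le\binom M2^{\sqrt N}e^{-R(N-p)+K\sqrt N}.$$
Combining this with (7) proves the lemma. ∎

**Theorem 4.5.** *Suppose that $s\ge2$ and*
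$$(1+\theta)^{2s/p}\le1+\frac\theta{20p}.\tag{8}$$
*Then $\log P_e^*(N)=-NF(s/p)+O(\sqrt N)$. In particular, the limit defining $E$ exists and equals $F(s/p)$.*

*Proof:* Write $\rho=s/p$ and $w=\log(1+\theta)$. Condition (8) forces $\rho<1/2$. Since its left side is at least $1+2\rho w$, it also forces $\theta\ge40sw\ge80w$. The ratio $\theta/w$ increases with $\theta$ and is below $80$ at $w=6$, so $w>6$ and $\theta>400$. Theorem 4.2, part 3), therefore gives the converse.

By Lemma 4.4, it remains to show that $R\ge F(\rho)$. Note that
$$F(\rho)\le\frac{\rho w}2\le\frac14\log\Big(1+\frac\theta{20p}\Big),\tag{9}$$
where the second inequality is (8). Fix $\mu\in\mathcal W$, and let $i$ maximize $\lambda_i$, so that $\lambda_i\ge\rho$. Put $\varepsilon=1/w<1/6$.

*Case 1: $\lambda_i\le1-\varepsilon$.* Because $w>6$,
$$F(1-\varepsilon)=\tfrac12\big[\log(1+\theta/w)-1\big]\ge\tfrac12[w-\log w-1]\ge\tfrac w4\ge F(\rho).$$
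By concavity of $F$ on $[\rho,1-\varepsilon]$, the single component $i$ gives $H_{\{i\}}(\mu)=F(\lambda_i)\ge F(\rho)$.

*Case 2: $\lambda_i>1-\varepsilon$.* Here we use $i$ as an anchor. Let $\mu'$ be $\mu$ conditioned on $i\in S$, with marginals $\lambda'_j$. Then $\max_S\mu'_S\le1/(2\lambda_i)\le3/5$. For independent $S,S'\sim\mu'$,
$$\sum_j\lambda'_j(1-\lambda'_j)=\tfrac12\mathbb E|S\triangle S'|\ge P(S\ne S')\ge1-\max_S\mu'_S\ge\tfrac25.$$
So some $j$, necessarily different from $i$, has $\lambda'_j(1-\lambda'_j)\ge2/(5p)$.

Since $H_{\{i,j\}}$ is concave and nonnegative, $H_{\{i,j\}}(\mu)\ge\lambda_iH_{\{i,j\}}(\mu')$. Lemma 3.2 and the bound $\theta/(1+2\theta)\ge0.49$ now give
$$H_{\{i,j\}}(\mu)\ge\frac{1-\varepsilon}2\log(1+y),\qquad y=\frac{0.19\,\theta}p.$$
We have $(1+y)^{\varepsilon}\le(1+\theta)^\varepsilon=e$. The mean value theorem then yields
$$(1+y)^{1-\varepsilon}\ge1+(1-\varepsilon)y(1+y)^{-\varepsilon}\ge1+\frac{5y}{6e}\ge1+\frac\theta{20p}.$$
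By (9), $\frac12H_{\{i,j\}}(\mu)\ge F(\rho)$. This proves $R\ge F(\rho)$. ∎

### 4.4. High Dimension at Any Signal Strength

For weaker signals, finding the last correlated component can be harder than finding the first. The next theorem accounts for both tasks.

**Theorem 4.6.** *Fix $s\ge1$ and $\theta>0$. As $p\to\infty$,*
$$E=\frac{\min\{\Gamma,\ d_{s-1}\}}p+O(p^{-3/2}).$$
*If $\theta\ge4$, then $\Gamma=s\varphi(\theta)$.*

*Proof:* Constants in this proof depend only on $s$ and $\theta$. The upper bound follows from Theorem 4.2, part 1), together with (4) and $M\ge p$. If $\theta\ge4$, then $\varphi(\theta)>\frac12\log2$. Lemma 3.1 gives $\varphi(m\theta)\le m\varphi(\theta)$, so $q=0$ attains the maximum defining $\Gamma$.

For the lower bound we use Lemma 4.4. Given $\mu\in\mathcal W$, we must find a set $A$ with
$$H_A(\mu)/|A|\ge\min\{\Gamma,d_{s-1}\}/p-O(p^{-3/2}).$$

*Step 1: the marginals are close to 0 or 1.* If $F(\lambda_i)\ge\Gamma/p$ for some $i$, take $A=\{i\}$. Otherwise, use the consequence $F(\lambda)\ge2F(\frac12)\min\{\lambda,1-\lambda\}$ of concavity. It gives
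$$\min\{\lambda_i,1-\lambda_i\}\le K/p\quad\text{for all }i,\qquad K=\Gamma/(2F(\tfrac12)).$$
Let $T=\{i:\lambda_i>1/2\}$ and $k=|T|$. For large $p$, the identity $\sum_i\lambda_i=s$ forces $k\le s$, and $\mu\{S\supset T\}\ge1-sK/p>1/2$. Since $\mu\in\mathcal W$, it follows that $k\le s-1$.

*Step 2: the last term of (3) is small.* Take $A=T\cup B$, where $B\subset[p]\setminus T$ has size $b\ge1$. Put $\mathbf\Delta=\mathbf\Lambda-(\mathbf C_T^A)^{-1}$.

The eigenvalues $r_l$ of $(\mathbf C_T^A)^{1/2}\mathbf\Lambda(\mathbf C_T^A)^{1/2}$ are at least $1/(1+s\theta)$. Since $r-1-\log r\le(r-1)^2/r$,
$$D\big(P_T^A\|\mathcal N(\mathbf 0,\mathbf\Lambda^{-1})\big)=\frac12\sum_l(r_l-1-\log r_l)\le\frac12(1+s\theta)^3\|\mathbf\Delta\|_F^2.$$

By (2), a row of the symmetric matrix $\mathbf\Delta$ indexed by $i\in B$ has $\ell_1$ norm at most $s\theta\lambda_i\le s\theta K/p$. Each of the $k^2$ entries indexed by $T\times T$ has absolute value at most
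$$\theta\,\mu\{S\cap A\ne T\}\le\theta(k+b)K/p.$$
Hence, uniformly in $B$,
$$H_A(\mu)\ge\sum_S\mu_SD(P_T^A\|P_S^A)-\begin{cases}O(b/p^2),&k=0,\\O(b^2/p^2),&k\ge1.\end{cases}\tag{10}$$

*Step 3: choice of $B$.* Draw $B$ uniformly among the $b$-subsets of $[p]\setminus T$.

If $k=0$, let $b$ attain the maximum defining $\Gamma_p$. The sum in (10) then has mean $b\Gamma_p/p$. By (4), some $A$ satisfies $H_A(\mu)/|A|\ge\Gamma/p-O(p^{-2})$.

If $k\ge1$, let $b=\lceil\sqrt p\,\rceil$. For each $S\supset T$, the event $|B\cap S|=1$ has probability $(s-k)\frac bp(1-O(b/p))$. On this event, $D(P_T^A\|P_S^A)=d_k$. All other divergences in (10) are nonnegative, and $\mu\{S\supset T\}=1-O(1/p)$. So some $A$ satisfies
$$\frac{H_A(\mu)}{|A|}\ge\frac{(s-k)d_k\,b/p-O(1/p)}{b+k}\ge\frac{d_{s-1}}p-O(p^{-3/2}),$$
where the last step uses Lemma 3.1, part 2). ∎

Theorem 4.6 shows that a condition like (8) is needed. Fix $s\ge2$ and $\theta$. If $\theta>40s\log(1+\theta)$, then (8) holds for all large $p$. In the other direction, $pF(s/p)\to s\varphi(\theta)$ and $d_{s-1}\le\theta/2+\varphi(1)<(\theta+1)/2$. So the formula $E=F(s/p)$ fails for all large $p$ whenever $\theta+1\le s(\log(1+\theta)-1)$. In high dimension, the signal strength required by (8) is therefore of the right order.

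## 5. NUMERICAL EXAMPLES

The values below are computed from the theorems; no simulation is involved. The table lists coefficients of $\log\sigma$ as $\sigma\to\infty$. Its first row is the setting simulated in [1].

| $(p,s)$ | Stated in [1] | One component per slot | Non-adaptive | Optimal, $\kappa$ |
|---|---|---|---|---|
| $(7,3)$ | $\ge1/5$ | $\le1/4$ | $\le2/7$ | $3/7$ |
| $(20,10)$ | $\ge1/12$ | $\le1/10$ | $\le1/10$ | $1/2$ |
| $(100,5)$ | $\ge1/7$ (unattainable) | $\le1/95$ | $\le1/50$ | $1/20$ |

For $(p,s)=(100,5)$, condition (8) holds for every $\sigma\ge50$. At $\sigma=50$ the optimal exponent is $F(0.05)\approx0.170$. By Theorem 4.2, non-adaptive strategies achieve at most $0.085$, and strategies reading one component per slot achieve at most $0.036$.

## 6. CONCLUSION

We have found the optimal adaptive error exponent exactly when $s\ge2$ and (8) holds. We have also found its leading term as $p\to\infty$ for every fixed $s$ and $\sigma$, and as $\sigma\to\infty$ for every fixed $p$ and $s$. A procedure with constant work per sample attains the strong-signal leading term. The strategy behind the other two results enumerates pairs of supports and is not efficient for large $s$. We have not determined the exact exponent at finite $p$ and $\sigma$ outside the range of Theorem 4.5.
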